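# How Many Scores Can Optimized Conformal Selection Compare? A Sharp Threshold for Power After Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** OptCS-MSel (Bai and Jin, 2024) chooses among $K$ conformity scores using the calibration and test data, and still controls the false discovery rate (FDR) in finite samples. We determine when it also retains the power of the largest single-score selection set. Consider i.i.d. data, a fixed FDR level $q$, $n\to\infty$ calibration points, $m\ge 2q(n+1)$ test points, and $K\ge2$. With the recommended homogeneous pruning, the worst-case power loss vanishes if and only if $K=o(K_\star)$, where
$$K_\star\asymp\min\Big\{n,\ \frac{n^2}{m}\log\Big(e+\frac{n^2}{m}\Big)\Big\}.$$
Sufficiency follows from a finite-sample bound with no regularity conditions. If $K/K_\star\to\infty$ and $m/n\to\infty$, we give an example in which every single score finds a fraction $1-1/K-o(1)$ of the non-nulls, while OptCS-MSel finds a vanishing fraction. In the same example, omitting the pruning step sends the FDR to one. When $m\gg n^2$, two scores and one fixed distribution suffice for both failures.

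***Keywords:*** Conformal selection, model selection, power analysis, lower bound, isolation lemma.

## 1 Introduction

Conformal selection (Jin and Candès, 2023b) turns any prediction model into a screening rule with an error guarantee. Given labeled data $\{(X_i,Y_i)\}_{i=1}^n$ and unlabeled candidates $\{X_{n+j}\}_{j=1}^m$, it looks for the *non-null* candidates, whose responses exceed given thresholds $c_{n+j}$. A selection set $\mathcal S\subseteq[m]$ is judged by
$$\mathrm{FDR}=\mathbb E\Big[\frac{\#\{j\in\mathcal S:Y_{n+j}\le c_{n+j}\}}{1\vee|\mathcal S|}\Big],\qquad \mathrm{Power}(\mathcal S)=\frac{\#\{j\in\mathcal S:Y_{n+j}>c_{n+j}\}}{m}.$$

When $K$ scores are available, one would like to run them all and report the largest selection set. This *greedy* choice can violate FDR control. Bai and Jin (2024) repair it with OptCS-MSel, which chooses a score separately for each test point and then prunes the result. They prove FDR control for all $n$, $m$ and $K$. They also prove that the repair costs no power asymptotically, provided the distribution and the scores are fixed, a regularity condition holds, and one score is strictly better than the rest.

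We ask how far the power guarantee can be extended. In applications such as virtual drug screening, the candidate models may be numerous and similar in quality, and the unlabeled pool may be far larger than the labeled sample. Experience with uniform convergence suggests that $K$ should enter only through $\log K$, and that more unlabeled data should do no harm. Both expectations fail in the worst case.

**Our contributions.** The data are i.i.d. throughout. The lower bounds, and hence the sharpness claims, assume that $q$ is fixed, $K\ge2$, $n$ is large and $m\ge2q(n+1)$.

- **A distribution-free power guarantee.** With homogeneous pruning, the expected power loss relative to the greedy set is at most $C(K/K_\star+K_\star^{-1/1000})$ for every distribution and every $K$ scores (Theorem 1).
- **A matching lower bound.** The loss can be of order $\min\{1,K/K_\star\}$ (Theorem 2), so $K_\star$ is the exact threshold, including its logarithmic factor. If $K\gg K_\star$ and $m\gg n$, OptCS-MSel can lose all its power although every candidate score is good (Theorem 3).
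- **The role of pruning.** For fixed $K$, the worst-case loss vanishes exactly when $m=o(n^2)$ under homogeneous pruning and exactly when $m=o(n^{4/3})$ under heterogeneous pruning. It never vanishes under deterministic pruning (Theorem 4).

| Test size $m$ | Order of $K_\star$ |
|---|---|
| $2q(n+1)\le m\le n\log n$ | $n$ |
| $m=n^{1+\theta}$, fixed $\theta\in(0,1)$ | $n^{1-\theta}\log n$ |
| $m\asymp n^2$ | $1$ |

*Table 1. The number of scores at which the worst-case loss of OptCS-MSel becomes non-negligible, for fixed $q$.*

**What the results do not say.** The lower bounds concern OptCS-MSel, not all FDR-controlling procedures. They use a designed example with noiseless labels, and we do not claim that typical model libraries behave this way. The constant in Theorem 1 is universal but very large, so the theorem locates the threshold without giving a numerical rule. We make no sharpness claim for $m<2q(n+1)$.

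## 2 Preliminaries

### 2.1 Recap: OptCS-MSel

We regard the threshold $c_i$ as part of $X_i$ and assume that $\{(X_i,Y_i)\}_{i=1}^{n+m}$ are i.i.d. Fix scores $v(\cdot,\cdot;k)$, $k\in[K]$, that are *clipped*: nondecreasing in $y$ and constant on $y\le c$. Write $V_i(k)=v(X_i,Y_i;k)$ and $s_k(x)=v(x,c;k)$. Conformal selection with score $k$ applies the Benjamini–Hochberg (BH) procedure at level $q$ to
$$p_j(k)=\frac{1+\#\{i\le n:V_i(k)\le s_k(X_{n+j})\}}{n+1},\qquad j\in[m].$$
Call its output $\mathcal S(k)$. Let $k^*$ be the first maximizer of $|\mathcal S(k)|$. The greedy set is $\mathcal S^*=\mathcal S(k^*)$, and its size is $R^*$.

For each $j$, OptCS-MSel forms auxiliary p-values $\tilde p^{(j)}_j(k)=0$ and
$$\tilde p^{(j)}_\ell(k)=p_\ell(k)-\frac{\mathbf 1\{s_k(X_{n+j})>s_k(X_{n+\ell})\}}{n+1},\qquad \ell\ne j.\tag{1}$$
Let $\mathcal S_j(k)$ be their BH set. The procedure takes $\hat k_j\in\arg\max_k|\mathcal S_j(k)|$ and $\hat R_j=|\mathcal S_j(\hat k_j)|$. Our results hold for any way of breaking ties in this choice. The *unpruned* set is
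$$\mathcal T=\{j:p_j(\hat k_j)\le q\hat R_j/m\}.$$
The output is $\mathcal S=\{j\in\mathcal T:\xi_j\hat R_j\le r^*\}$, where $r^*$ is the largest integer $r$ with $\#\{j\in\mathcal T:\xi_j\hat R_j\le r\}\ge r$. There are three pruning options:

- *homogeneous*: $\xi_j\equiv\xi\sim\mathrm{Unif}[0,1]$;
- *heterogeneous*: the $\xi_j$ are i.i.d. $\mathrm{Unif}[0,1]$;
- *deterministic*: $\xi_j\equiv1$.

We study the worst-case losses $L_{\rm homo}$, $L_{\rm hete}$ and $L_{\rm dtm}$ of these options, each defined by
$$L(n,m,K)=\sup\ \mathbb E\big[\mathrm{Power}(\mathcal S^*)-\mathrm{Power}(\mathcal S)\big].$$
The supremum is over all distributions and all collections of $K$ clipped scores.

### 2.2 Challenges in analyzing power with nearly tied scores

By (1), a score that ranks point $j$ last has one calibration point subtracted from its p-values when it competes to become $\hat k_j$. In the BH rule, one calibration point is worth
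$$\tau=\frac{m}{q(n+1)}$$
test points. A score that narrowly loses to $k^*$ can therefore win at exactly the points it ranks badly, and remove them from the selection. The total loss is a *union* over all narrow losers. Bounding the probability of a single near-tie is not enough, since many scores can each remove a few points.

The relevant quantities are
$$w=1+\lceil\tau\rceil,\qquad M=\frac m{w^2},\qquad d=w+\frac{w^2}{\log(e+M)},\qquad K_\star=\frac md.\tag{2}$$
Here $w$ is the width of a near-tie, and $d$ will be the number of points each score can remove. For fixed $q$ and $\tau\ge2$ we have $w\asymp m/n$, which gives the order of $K_\star$ stated in the abstract.

**Notations.** We write $[m]=\{1,\dots,m\}$. The letters $C$ and $c$ denote positive constants that may change from line to line. They are universal in the proof of Theorem 1 and may depend on $q$ elsewhere.

### 2.3 Related work

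**Model selection in conformal multiple testing.** The closest result is the asymptotic power guarantee of Bai and Jin (2024), which we compare with ours in Remark 1. Their pruning step comes from Fithian and Lei (2022) and Jin and Candès (2023a). Zhang et al. (2022) choose a novelty detector greedily, with asymptotic FDR control. Huo et al. (2025) and Lee et al. (2025) give finite-sample valid methods for choosing among models. Lee et al. also exhibit a problem with two test points in which BH, applied after their per-point model choice, has FDR $3/5$ at level $1/2$. We know of no earlier sharp threshold in $K$ for the power of such procedures.

**Model selection in conformal prediction.** Yang and Kuchibhotla (2024) bound the coverage lost by greedy selection by a term of order $\sqrt{\log K/n}$. Liang et al. (2024) remove this loss by a full-conformal correction, and describe the resulting set through the models that nearly win. Our Lemma 1 and our notion of a rival are multiple-testing analogues of their description. Hegazy et al. (2025) use stable randomized selection instead.

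**Near-ties in random optimization.** The isolation lemma (Mulmuley et al., 1987) and the winner and loser gaps of Beier and Vöcking (2006) show that random perturbations separate an optimum from its competitors. Belloni et al. (2024) bound the probability that two Gaussian maxima nearly tie. In our problem near-ties can be numerous, and we bound their combined effect. The proof borrows the replace-one argument of stability theory (Bousquet and Elisseeff, 2002) and multi-round exposure from random graph theory. It also uses Finner's (1992) inequality, which gives tail bounds of the kind studied by Gavinsky et al. (2015).

## 3 Distribution-free power of OptCS-MSel

### 3.1 General structure

We first show that OptCS-MSel can only delete points from the greedy set. The proof is in Appendix A.1.

**Lemma 1.** *For every data set, $\bigcap_k\mathcal S(k)\subseteq\mathcal T\subseteq\mathcal S^*$, and $\hat R_j=R^*$ for all $j\in\mathcal T$. If $j\notin\mathcal T$, then some $k$ satisfies $j\notin\mathcal S(k)$ and $|\mathcal S_j(k)|\ge R^*$.*

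Let $D=R^*-|\mathcal T|$ be the number of deleted points, and suppose $R^*>0$. By Lemma 1, deterministic pruning returns $\mathcal S^*$ if $D=0$ and nothing otherwise. Homogeneous pruning returns $\mathcal T$ with probability $|\mathcal T|/R^*$ and nothing otherwise. In the homogeneous case, therefore,
$$\mathbb E\big[R^*-|\mathcal S|\ \big|\ \mathcal T,R^*\big]=R^*-|\mathcal T|^2/R^*\le 2D.\tag{3}$$

### 3.2 Theoretical guarantee

**Theorem 1.** *There is a universal constant $C$ such that, for i.i.d. data and all $n,m,K$ and $q\in(0,1)$,*
$$L_{\rm homo}(n,m,K)\le C\Big(\frac K{K_\star}+K_\star^{-1/1000}\Big).$$

The proof, in Appendix A.2, reduces the theorem to a statement about nested sets. A *chain* is a finite increasing sequence of measurable sets. Consider $K$ chains in which each set $A$ carries an integer *quota* $h(A)$, and each chain starts with $\varnothing$ at quota $0$. Sets are distinguished by their chain and position.

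Draw $m$ i.i.d. points from a distribution $P$, and let $R(A)$ count those in $A$. Call $A$ *feasible* if $R(A)\ge h(A)$. The *winner* $A^*$ is the feasible set with the largest count, with ties going to the earlier chain and then to the later position. Call $B$ a *rival* if $w$ extra points would make it feasible and larger than the winner:
$$R(B)+w\ge\max\{h(B),\,R(A^*)+1\}.$$
Finally, let $U=\bigcup_{B\text{ rival}}(A^*\setminus B)$ be the part of the winner that some rival misses.

**Proposition 1.** *Let $a=1/500$, let $w\ge2$ be an integer, and define $M$ and $d$ from $w$ as in (2). For any $P$, any $K$ chains and any quotas,*
$$\mathbb E\,R(U)\le C\,(Kd+mM^{-a}).$$

The proof, in Appendix A.3, has two main steps.

(a) *Every rival covers almost all of the winner.* Adding a bounded, data-independent bonus to the counts rarely makes the new winner miss much of the old one. A distant rival would contradict this for a suitably randomized bonus.

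(b) *The small missing pieces have a small union.* If a rival misses many more than $d$ points, random fluctuations give it a substantial chance of winning outright. Hence there cannot be many such rivals that are nearly independent. To handle overlaps, we reveal the sample in rounds and, in each round, freeze the regions shared by many chains.

## 4 Limits of OptCS-MSel

Throughout this section, $q$ is fixed and $m\ge2q(n+1)$, that is, $\tau\ge2$.

### 4.1 A matching lower bound: scores with blind spots

Let $\pi_0=(1+q)/2$, $\pi_1=(1-q)/2$ and $0<u\le\pi_1m/K$. The covariate space consists of $[0,1]$ and further points $z_0,\dots,z_K$, and all thresholds are $0$. The distribution is as follows.

- With probability $\pi_0$, $X\sim\mathrm{Unif}[0,1]$ and $Y=0$.
- With probability $u/m$ for each $k\in[K]$, $X=z_k$ and $Y=1$.
- With the remaining probability, $X=z_0$ and $Y=1$.

The scores are $v(x,y;k)=s_k(x)+4\cdot\mathbf 1\{y>0\}$, where
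$$s_k(x)=x\ \text{ on }[0,1],\qquad s_k(z_k)=2,\qquad s_k(z_l)=-1\ \text{ for }l\neq k.\tag{4}$$
Score $k$ ranks every non-null ahead of every null, except at its blind spot $z_k$.

The $K$ scores differ in performance only through the numbers of test points in their blind spots. A typical such number exceeds the smallest one by at most about $\min\{u,\sqrt{2u\log K}\}$. When this is much less than $\tau$, the discount in (1) decides the comparison, and points at $z_k$ are deleted. This yields the following bound, proved in Appendix A.4.

**Theorem 2.** *For each $q\in(0,1)$ there are $c>0$ and $n_q$ such that, whenever $n\ge n_q$, $m\ge2q(n+1)$ and $K\ge2$, every pruning option satisfies*
$$L(n,m,K)\ge c\min\{1,K/K_\star\}.$$

Combining Theorems 1 and 2 gives the threshold.

**Corollary 1.** *Fix $q$, and let $n\to\infty$ with $m\ge2q(n+1)$ and $K\ge2$. Then $L_{\rm homo}\to0$ if and only if $K/K_\star\to0$. If $K\ge K_\star^{0.999}$, then $L_{\rm homo}\asymp\min\{1,K/K_\star\}$.*

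### 4.2 Beyond the threshold: complete loss of power

The greedy set need not control the FDR, so a loss relative to it might seem an unavoidable price of validity. The next result, also proved in Appendix A.4, shows that OptCS-MSel can be far worse than each of the valid single-score procedures it chooses from.

**Theorem 3.** *Fix $q$, and suppose $n\to\infty$, $m/n\to\infty$, $K\ge2$ and $K/K_\star\to\infty$. In example (4) with $u=\pi_1m/K$:*

1. *$\mathbb E\,\mathrm{Power}(\mathcal S(k))=\pi_1(1-1/K)-o(1)$, uniformly in $k$.*
2. *$\mathbb E\,\mathrm{Power}(\mathcal T)\to0$. Hence OptCS-MSel has vanishing power under every pruning option.*
3. *The FDR of the unpruned set $\mathcal T$ tends to one.*

**Remark 1 (Comparison with Bai and Jin).** For fixed $K$ and $m\to\infty$ with $m=o(n^2)$, Theorem 1 removes both the regularity condition and the unique-best-score condition from their power guarantee, and makes it uniform over distributions. If $m/n^2\to\infty$, then $K_\star\to0$, and Theorem 3 applies with $K=2$ to a distribution that does not depend on $n$ or $m$. Both scores then have limiting p-value distribution function $\pi_1/2+t$ on $[0,\pi_0)$. It crosses $t/q$ strictly at $t=q/4$, so their regularity condition holds. Their uniqueness condition therefore cannot be dropped in this regime.

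**Remark 2 (Full-data training).** A training algorithm that ignores its input is symmetric. The lower bounds thus also apply to the worst case of their procedure OptCS-Full-MSel.

### 4.3 A fixed number of scores: the three pruning options

Bai and Jin recommend homogeneous pruning on empirical grounds. The following theorem, proved in Appendix A.5, separates the three options in the worst case.

**Theorem 4.** *Fix $q$ and $K\ge2$, and let $n\to\infty$ with $m\ge2q(n+1)$. Then:*

1. *$L_{\rm homo}\to0$ if and only if $m=o(n^2)$.*
2. *$L_{\rm hete}\to0$ if and only if $m=o(n^{4/3})$.*
3. *$\liminf L_{\rm dtm}>0$.*

The exponents have a common source. With $K$ fixed, near-ties can delete on the order of $w^2\asymp(m/n)^2$ points. Homogeneous pruning tolerates $o(m)$ deletions, heterogeneous pruning tolerates $o(\sqrt m)$, and deterministic pruning tolerates none.

## Appendix A. Technical proofs

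We use two published inequalities.

- **Kiefer (1961).** For any distribution function $F$ on $\mathbb R^2$ and its empirical version $\hat F$ from $m$ i.i.d. points, $\mathbb P(\sup|\hat F-F|>t)\le Ce^{-mt^2}$.
- **Finner (1992).** Let $f_1,\dots,f_K\ge0$ be functions of finitely many independent random elements, each of which is an argument of at most $\Lambda\ge 1$ of the functions. Then $\mathbb E\prod_kf_k\le\prod_k(\mathbb Ef_k^\Lambda)^{1/\Lambda}$.

### A.1 Proof of Lemma 1

Call $J\subseteq[m]$ *self-consistent* if all its p-values are at most $q|J|/m$. The BH set is self-consistent and contains every self-consistent set. Since $\tilde p^{(j)}_\ell(k)\le p_\ell(k)$ and $\tilde p_j^{(j)}(k)=0$,
$$\mathcal S_j(k)\supseteq\mathcal S(k)\cup\{j\}.\tag{5}$$

The next step is a standard leave-one-out argument (Marandon et al., 2024; Bai and Jin, 2024). Suppose $p_j(k)\le q|\mathcal S_j(k)|/m$. Each $\ell\in\mathcal S_j(k)$ has either $p_\ell(k)=\tilde p^{(j)}_\ell(k)$ or $p_\ell(k)\le p_j(k)$. So $\mathcal S_j(k)$ is self-consistent for the original p-values. Together with (5), this gives
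$$p_j(k)\le q|\mathcal S_j(k)|/m\iff j\in\mathcal S(k)\iff\mathcal S_j(k)=\mathcal S(k).\tag{6}$$
Hence $\mathcal T=\{j:j\in\mathcal S(\hat k_j)\}\supseteq\bigcap_k\mathcal S(k)$.

By (5), $\hat R_j\ge R^*$ for every $j$, with strict inequality if $j\notin\mathcal S^*$. If $j\in\mathcal T$, then (6) gives $\hat R_j=|\mathcal S(\hat k_j)|\le R^*$, so $\hat R_j=R^*$ and $j\in\mathcal S^*$. If $j\notin\mathcal T$, take $k=\hat k_j$. ∎

### A.2 Proof of Theorem 1

By Lemma 1, $D$ is at most the number $\bar D$ of $j\in\mathcal S^*$ for which some $k$ has $j\notin\mathcal S(k)$ and $|\mathcal S_j(k)|\ge R^*$. The number $\bar D$ depends only on the order relations among the observed scores. Rounding all scores to a sufficiently fine and wide finite grid preserves these relations with probability arbitrarily close to one. We may therefore assume that each $s_k$ has finite range.

Condition on the calibration data. Let chain $k$ consist of $\varnothing$ and the sets $\{s_k\le t\}$, for $t$ in the range of $s_k$, with quotas
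$$h(\{s_k\le t\})=\big\lceil\tau\,(1+\#\{i\le n:V_i(k)\le t\})\big\rceil.$$
The test points in a feasible set are self-consistent, and the first set of chain $k$ that contains the points of $\mathcal S(k)$ is feasible. So the last feasible set of chain $k$ holds exactly the points of $\mathcal S(k)$, and $A^*$ holds exactly those of $\mathcal S^*$.

Suppose $j$ is counted in $\bar D$ through $k$. By (6), $p_j(k)>q|\mathcal S_j(k)|/m$. Every $\ell\in\mathcal S_j(k)\setminus\{j\}$ then has $s_k(X_{n+\ell})<s_k(X_{n+j})$, since otherwise $\tilde p^{(j)}_\ell(k)=p_\ell(k)\ge p_j(k)$. Let $B$ be the first set of chain $k$ containing these points. Then $X_{n+j}\notin B$, and by (1),
$$R(B)\ge|\mathcal S_j(k)|-1\ge R^*-1,\qquad h(B)\le|\mathcal S_j(k)|+\lceil\tau\rceil\le R(B)+w.$$
So $B$ is a rival and $X_{n+j}\in U$. Therefore $D\le\bar D\le R(U)$.

By (3) and Proposition 1, $L_{\rm homo}\le C(K/K_\star+M^{-a})$. The theorem is trivial if $K_\star\le1$. Otherwise $1<K_\star\le M\log(e+M)$, which implies $K_\star\le CM^2$ and $M^{-a}\le CK_\star^{-1/1000}$. ∎

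### A.3 Proof of Proposition 1

We may assume that $M$ exceeds a large universal constant and that $K\le M^2$, since otherwise the bound is at least $m$. Write $R^*=R(A^*)$ and
$$\zeta=\max_{A,B}\big|R(A\setminus B)/m-P(A\setminus B)\big|,\qquad\gamma=\mathbb E\zeta,$$
where $A$ and $B$ range over the sets of all chains. Membership in $A\setminus B$ is a quadrant condition on the positions at which a point enters the two chains. Kiefer's inequality and a union bound give $\gamma\le C\sqrt{\log(2K)/m}$. Hence
$$w\gamma\le M^{-0.45}.\tag{7}$$

#### Step 1: Replacing one point

A *bonus* $\beta$ assigns a nonnegative integer to each set. The winner under $\beta$ is defined with $R+\beta$ in place of $R$, for both feasibility and ranking. Let $X$ be the first sample point, and replace it by an independent copy $X'$. The count of each set $B$ changes by $g(B)=\mathbf 1_B(X')-\mathbf 1_B(X)$.

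**Lemma 2.** *Fix a bonus. Let $A$ and $A'$ be the winners before and after the replacement, and let $\Psi=g(A')-g(A)$. Then $\mathbb P(\Psi\ge1)\le2\gamma$. Moreover, $\Psi\ge1$ whenever $g(A)=0$ and $A'\ne A$.*

*Proof.* Suppose $g(A')\le0\le g(A)$. Then both sets are feasible in both samples, and the replacement cannot move $A'$ ahead of $A$. So $A'=A$. This proves the last claim.

It also shows $\Psi\ge0$, because $g$ takes values in $\{-1,0,1\}$ and so $g(A')<g(A)$ would imply $g(A')\le0\le g(A)$. By symmetry, $\mathbb Eg(A')=-\mathbb Eg(A)=\mathbb E[R(A)/m-P(A)]\le\gamma$. Hence $\mathbb E\Psi\le2\gamma$, and Markov's inequality applies. ∎

#### Step 2: Distant rivals are rare

**Lemma 3.** *Let $\Phi=\max_{B\text{ rival}}P(A^*\setminus B)$. Then $\mathbb P(\Phi>M^{-1/100})\le CM^{-1/50}$.*

*Proof.* Fix a bonus $\beta$ with values in $\{0,w\}$. For $0\le i\le w$, let $A^i$ be the winner under $\min\{\beta,i\}$, so that $A^0=A^*$.

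Apply Lemma 2 with the bonus $\min\{\beta,i\}$, $i<w$, and consider the event $\{X\in A^i\setminus A^{i+1},\ X'\in A^{i+1}\}$. On this event $A^{i+1}\neq A^i$, so one extra unit makes $A^{i+1}$ feasible and ranks it above the old winner. The replacement supplies that unit. The new winner $A'$ therefore ranks strictly higher than the old winner did, which forces $g(A')=1$. Since $g(A^i)\le0$, we get $\Psi\ge1$. By symmetry in the sample points,
$$\mathbb E\big[R(A^i\setminus A^{i+1})\,P(A^{i+1})\big]/m\le2\gamma.$$

The set $A^*$ is feasible under every bonus, so $P(A^{i+1})\ge(R^*-w)/m-\zeta$. Hence $\mathbb E[R(A^i\setminus A^{i+1})R^*]/m^2\le3\gamma+w/m$. Now $R(A^*\setminus A^w)$ is at most $R^*$ and at most $\sum_{i<w}R(A^i\setminus A^{i+1})$. Summing over $i$ and using (7) gives
$$\mathbb E\,P(A^*\setminus A^w)^2\le3w\gamma+w^2/m+2\gamma\le CM^{-0.45}.\tag{8}$$

Next, draw 18 independent auxiliary points from $P$. Give bonus $w$ to the sets containing none of them, and $0$ to the rest. This bonus is independent of the sample, so (8) still holds.

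Let $B$ be a rival attaining $\Phi$. Given the sample, all auxiliary points fall in $A^*\setminus B$ with probability $\Phi^{18}$. In that case $B$ becomes feasible with value above $R^*$. So $A^w$ must have received the bonus, and all auxiliary points lie in $A^*\setminus A^w$.

Let $\theta=M^{-1/8}$. As $B'$ ranges over one chain, the sets $A^*\setminus B'$ are nested. The probability that all auxiliary points lie in some $A^*\setminus B'$ of mass at most $\theta$ is therefore at most $K\theta^{18}$. Thus
$$\mathbb E\Phi^{18}\le K\theta^{18}+\mathbb P\big(P(A^*\setminus A^w)>\theta\big)\le M^{-1/4}+CM^{-1/5}.$$
Markov's inequality finishes the proof. ∎

#### Step 3: Small pieces have a small union

Put $b=mM^{-4a}$. In this step each set $E$ carries an integer *floor* $\phi(E)$. We first treat one chain.

**Lemma 4.** *There is a universal $\varepsilon\in(0,1)$ with the following property. Let $N=N'+N''$, where $N'$ and $N''$ are independent Poisson processes with intensities $(1-\varepsilon)\nu$ and $\varepsilon\nu$. Consider a chain of sets with $\nu(E)\le b$, and let $\alpha=\mathbb P(N(E)<\phi(E)\text{ for some }E)$. Using only the counts $N'(E)$, one can discard some of the sets so that:*

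1. *with probability at least $1-M^{-7}$, every discarded set has $N(E)\ge\phi(E)+2w$;*
2. *the largest $\nu$-mass $Q$ of a retained set (zero if there is none) satisfies $\mathbb EQ\le Cd+8bM^a\alpha$.*

*Proof.* Let $\lambda=32\log M$ and $x(u)=\min\{\varepsilon u,\sqrt{\lambda\varepsilon u}\}$. For a large constant $C_0$, discard $E$ if
$$\nu(E)\ge C_0d\quad\text{and}\quad N'(E)+\varepsilon\nu(E)-x(\nu(E))\ge\phi(E)+2w.$$
Group the sets of mass at least $C_0d$ into classes $\{E:\nu(E)\in[u,2u)\}$, where $u=2^iC_0d\le b$. Since $m/d\le M\log(e+M)$, there are at most $M$ classes.

Counts along the chain can be represented by a unit-rate Poisson process $\Pi$ evaluated at the masses of the sets. We use the exponential martingale bound
$$\mathbb P\Big(\sup_{t\le t_0}\,(t-\Pi(t))\ge y\Big)\le e^{-y^2/(2t_0)}.\tag{9}$$

Claim 1 can fail in class $u$ only if some set of the class has $N''(E)<\varepsilon\nu(E)-\sqrt{\lambda\varepsilon u}$. By (9) with $t_0=2\varepsilon u$, this has probability at most $e^{-\lambda/4}=M^{-8}$. A union bound proves claim 1.

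For claim 2, fix a nonempty class $u$. Let $Z$ be the minimum of $N(E)-\phi(E)$ over the class, and let $s=\lceil2w+1+x(2u)\rceil\le3w+x(2u)$. Given $N'$, any particular retained set of the class has $N''(E)\le\varepsilon\nu(E)+1$ with probability at least $1/2$, and then $Z<s$. So the class contains a retained set with probability at most $2\mathbb P(Z<s)$.

Since $u\ge C_0d$, we have $w\le u/C_0$ and $w^2\le\lambda u/C_0$. Put $y=\min\{u/4,\sqrt{\lambda u}\}$ and $\kappa=3/\sqrt{C_0}+\sqrt{2\varepsilon}$, so that $s\le\kappa\sqrt{\lambda u}$. Choose $C_0$ and $\varepsilon$ such that $3/C_0+2\varepsilon\le1/4$ and $64\kappa(1+\kappa)\le a$. Then $s\le u/4$, and for every integer $i\ge u-y$,
$$\frac{\mathbb P(\Pi(u)=i)}{\mathbb P(\Pi(u)=i-s)}\le\Big(1-\frac{s+y}u\Big)^{-s}\le e^{2s(s+y)/u}\le M^a.$$
In distribution, $Z$ is $\Pi(u)$ plus an independent integer. The last display and (9) therefore give
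$$\mathbb P(Z<s)\le M^a\,\mathbb P(Z<0)+\mathbb P(\Pi(u)<u-y)\le M^a\alpha+e^{-u/32}+M^{-16}.$$
Hence $\mathbb EQ\le C_0d+\sum_u4u\,(M^a\alpha+e^{-u/32}+M^{-16})$. Claim 2 follows because $\sum_uu\le2b$, $\sum_uue^{-u/32}\le C$ and $bM^{-16}\le d$. ∎

**Lemma 5.** *Let $\mu$ be a measure with integer total mass $r\in[1,m]$, and let $N$ count $r$ i.i.d. points from $\mu/r$. Consider $K\le M^2$ chains of sets with $\mu(E)\le b$. Let $\Gamma$ be the event that $N(E)\ge\phi(E)$ for all $E$, and let $W$ be the union of the sets with $N(E)<\phi(E)+w$. Then*
$$\mathbb P\big(\Gamma,\ \mu(W)>C(Kd+mM^{-a})\big)\le CM^{-3}.$$

*Proof.* A Poisson variable with mean $r$ lies in $[r,r+w]$ with probability at least $c\min\{1,w/\sqrt r\}\ge cM^{-1/2}$. Adding at most $w$ points preserves $\Gamma$ and raises each count by at most $w$. So it suffices to prove the bound $CM^{-4}$ when $N$ is a Poisson process with intensity $\mu$ and $W$ is defined with $2w$ in place of $w$.

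We reveal $N$ in rounds $i=0,\dots,3/a-1$. At the start of round $i$ there is a frozen region $H_i$ and a retained part of each chain. Given the past, the unrevealed points form a Poisson process with intensity $\varepsilon^i\mu$ restricted to the complement of $H_i$. Let $F_k$ be the largest retained set of chain $k$, or $\varnothing$ if there is none, and let
$$\Theta_i=\sum_k\mu(F_k\setminus H_i).$$
Initially $H_0=\varnothing$, all sets are retained, and $\Theta_0\le M^2m$. Each round has two parts.

*Freezing.* Let $\Lambda=\lfloor\Theta_iM^a/m\rfloor+1$. Form $H_{i+1}$ by adding to $H_i$ all locations that lie in more than $\Lambda$ of the $F_k$. This adds $\mu$-mass at most $\Theta_i/\Lambda\le mM^{-a}$. Reveal all points in $H_{i+1}$.

Let $\alpha_k$ be the conditional probability that some retained set of chain $k$ ends below its floor. Every unfrozen location lies in at most $\Lambda$ of the $F_k$. We can thus apply Finner's inequality to the restrictions of the process to the cells generated by the $F_k$. It bounds the conditional probability of $\Gamma$ by $\exp(-\sum_k\alpha_k/\Lambda)$. Hence
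$$\mathbb P\Big(\Gamma,\ \sum_k\alpha_k>4\Lambda\log M\Big)\le M^{-4}.$$

*Discarding.* Reveal each remaining point independently with probability $1-\varepsilon$. Apply Lemma 4 to each retained chain, with $\nu$ equal to $\varepsilon^i\mu$ restricted to the complement of $H_{i+1}$, and with the floors reduced by the counts revealed earlier.

The resulting masses $Q_k$ lie in $[0,b]$, so $\mathbb Ee^{Q_k/b}\le\exp(2\mathbb EQ_k/b)$. Here expectations are conditional on everything revealed up to the freezing. Finner's inequality with $f_k=e^{Q_k/(\Lambda b)}$ and Markov's inequality show that, with probability at least $1-M^{-4}$,
$$\sum_kQ_k\le2\sum_k\mathbb EQ_k+4\Lambda b\log M.$$

The factor $\varepsilon^{-i}$ is bounded by a universal constant. On $\Gamma$, outside the two exceptional events, we therefore have for large $M$
$$\Theta_{i+1}=\varepsilon^{-i}\sum_kQ_k\le C(Kd+bM^a\Lambda\log M)\le C(Kd+mM^{-a})+M^{-a}\Theta_i.$$
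After $3/a$ rounds, $\Theta\le C(Kd+mM^{-a})$, and the frozen region has mass at most $(3/a)mM^{-a}$.

By claim 1 of Lemma 4, except with probability $CKM^{-7}$, no set in the union $W$ was ever discarded. Then $W$ is covered by the frozen region and the final sets $F_k$, which proves the lemma. ∎

#### Step 4: Conclusion

Let $A_k$ be the last feasible set of chain $k$. The event $\{A_k=A\}$ is determined by the sample points outside $A$. Given this event and those points, the other $r=R(A)$ points are thus i.i.d. from $P(\cdot\mid A)$. If $r\ge1$, set $\mu=rP(\cdot\mid A)$, and give $E=A\setminus B$ the floor
$$\phi(E)=R(B\setminus A)+r+1-\max\{h(B),r+1\}.\tag{10}$$
These sets form $K$ chains, and their floors are fixed by the conditioning. If $A_k$ is the winner, all floors are met, and $B$ is a rival exactly when $R(E)<\phi(E)+w$.

Let $\eta=M^{-a}$. If $A_k=A^*$, $P(A^*)\ge\eta\ge\zeta$ and $\Phi\le M^{-5a}$, then $\mu\le2mP$, and every rival has $\mu(A^*\setminus B)\le b$. Apply Lemma 5 to the sets with $\mu(E)\le b$, and take a union bound over $k$. With Lemma 3 and (7), the exceptional probability is at most $C(KM^{-3}+M^{-1/50}+\gamma/\eta)\le CM^{-a}$. Therefore
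$$\mathbb E\big[R^*\,P(U\mid A^*)\,\mathbf 1\{P(A^*)\ge\eta\}\big]\le C(Kd+mM^{-a}).\tag{11}$$

It remains to pass from the mass of $U$ to its count. Let $f(A)=\mathbf 1\{P(A)\ge\eta\}/P(A)$, and use the replacement of Step 1 with no bonus. By symmetry,
$$\mathbb E\big[R(U)\mathbf 1\{P(A^*)\ge\eta\}\big]/m=\mathbb E\big[f(A^*)\mathbf 1\{X\in U,\ X'\in A^*\}\big].$$
On the event in the last indicator, $g(A^*)=0$. By Lemma 2, the case $A'\ne A^*$ contributes at most $2\gamma/\eta$.

If $A'=A^*$, the winner's count is unchanged, and a rival that misses $X$ loses no point. It is still a rival, so $X$ lies in the set $U'$ computed from the new sample. Since $X$ is independent of that sample, this case contributes at most
$$\mathbb E\big[f(A')\mathbf 1\{X\in U',\ X'\in A'\}\big]=\mathbb E\big[f(A^*)P(U)R^*\big]/m,$$
which is bounded through (11). Finally, $R(U)/m\le\eta+\zeta$ when $P(A^*)<\eta$. Adding the three contributions proves the proposition. ∎

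### A.4 Proofs of Theorems 2 and 3

We work in example (4) with $\tau\ge2$. In the preliminary arguments, $o(1)$ terms are as $n\to\infty$, uniformly in $m$, $K$ and $u$.

Let $n_0$ and $m_0$ be the numbers of calibration and test nulls, and let $m_1=m-m_0$. Let $N_k$ be the number of test points at $z_k$, and put $N_{\min}=\min_{k\in[K]}N_k$ and $\Delta_k=N_k-N_{\min}$. The event
$$\mathcal E=\big\{|n_0/n-\pi_0|\le n^{-1/3},\ |m_0/m-\pi_0|\le n^{-1/3}\big\}$$
has probability $1-o(1)$, even given one test point. We work on $\mathcal E$ with $n$ large.

**The deleted points.** For $1\le i\le n_0+1$, let $G_i$ count the test nulls with p-value at most $i/(n+1)$. This count is the same for every score. Under score $k$, the points at $z_k$ have p-value $(n_0+1)/(n+1)>q$, and all other non-nulls have p-value $1/(n+1)$. Define
$$\sigma_i=m_1-N_{\min}+G_i-\tau i.$$
Then $\sigma_1\ge m_1/2-\tau>0$ and $\sigma_{n_0+1}<0$. Let $I$ be the largest index with $\sigma_I\ge0$, and let $J=G_{I+1}-G_I$. By the BH rule, $N_{k^*}=N_{\min}$, the set $\mathcal S^*$ contains all non-nulls not at $z_{k^*}$, and $R^*=m_1-N_{\min}+G_I\ge\tau I$.

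Let $j$ be a test point at $z_k$. Under score $k$, its auxiliary p-values are at most $I/(n+1)$ for $j$ itself, for $m_1-N_k$ other non-nulls, and for $G_{I+1}$ nulls. These are $R^*+1+J-\Delta_k$ points. If $\Delta_k\le J$, they form a self-consistent set larger than $R^*$, so $\hat R_j>R^*$. By Lemma 1,
$$\Delta_k\le J\ \Longrightarrow\ \text{no test point at }z_k\text{ belongs to }\mathcal T.\tag{12}$$

**Lemma 6.** *Conditionally on any values of $(n_0,m_0,N_1,\dots,N_K)$ in $\mathcal E$, and for large $n$, we have $\mathbb P(J\ge\tau/4)\ge c$. Also, $\mathbb P(J<y)\le Cy/\tau+o(1)$ for every integer $y\ge1$.*

*Proof.* Reveal $G_{n_0+1},G_{n_0},\dots$ in turn, until reaching $I$. Put $J_i=G_i-G_{i-1}$, so that $\sigma_{i-1}=\sigma_i+\tau-J_i$ and $J=J_{I+1}$. Given the past and $G_i=g$, the remaining $g$ test nulls and $i-1$ calibration nulls are in uniformly random order. Hence, for $0\le y\le g$,
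$$\mathbb P(J_i=y\mid\text{past})=\frac{i-1}{g+i-1-y}\prod_{t=0}^{y-1}\frac{g-t}{g+i-1-t}.\tag{13}$$

Call $i$ *critical* if $i>I$ and $\sigma_i\ge-\tau$. This is determined by the past, and $I+1$ is critical. At a critical index, $\tau i>m_1/2+G_i$, so $G_i<\tau i$ and $i\ge cn$.

By the Glivenko–Cantelli theorem, $G_i=mi/n+o_P(m)$ uniformly in $i$. So with probability $1-o(1)$, all critical indices have $G_i\ge q\tau i/2$. Abort the scan if it meets a critical index that violates this.

At every other critical index, (13) gives
$$\mathbb P(J_i=y\mid\text{past})\ge\frac{e^{-2/q}}{3\tau}\quad\text{for }0\le y\le\tau/2.$$
A union bound over the last $y$ positions also gives $\mathbb P(J_i<y\mid\text{past})\le yi/g\le2y/(q\tau)$.

The interval $[\tau/4,\tau/2]$ contains at least $\tau/8$ integers, so $J_i$ falls in it with conditional probability at least some $c_1>0$. Such a step raises $\sigma$ by at least $\tau/2$. From any critical index, therefore, with probability at least $c_1^2$ the scan ends within two steps, either by aborting or with $J\ge\tau/4$.

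It follows that $\mathbb P(J\ge\tau/4)\ge c_1^2-o(1)$, and that the expected number of critical indices visited is at most $2/c_1^2$. Summing the bound on $\mathbb P(J_i<y\mid\text{past})$ over these indices proves the second claim. ∎

**Balance of the blind spots.** Given $X_{n+1}=z_k$, we have $\Delta_k\le1+\Delta_k'$, where $\Delta'_k\ge0$ is computed from the other $m-1$ test points. Their counts $N'_l$ have a common mean $u'\le u$ and satisfy $\mathbb Ee^{t(u'-N_l')}\le e^{ut^2/2}$ for $t\ge0$. Hence
$$\mathbb E\Delta'_k=\mathbb E\max_l(u'-N_l')\le\rho:=\min\{u,\sqrt{2u\log K}\}.$$
By Markov's inequality, for every integer $y\ge1$,
$$\mathbb P(\Delta_k>y\mid X_{n+1}=z_k)\le\rho/y.\tag{14}$$

**Proof of Theorem 2.** Let $d_K=w+w^2/\log K$ and $u=\min\{\pi_1m/K,\ 2^{-12}d_K\}$. Considering which term of $d_K$ is larger shows that $\rho\le w/32\le\tau/16$. Take $y=\lceil\tau/4\rceil$. By (14) and $\mathbb EN_{\min}\le u\le Ku/2$,
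$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{k\ne k^*}N_k\mathbf 1\{\Delta_k\le y\}\Big]\ge\Big(\frac34-\frac12-o(1)\Big)Ku.$$
By Lemma 6 and (12), the points in this sum are non-nulls in $\mathcal S^*\setminus\mathcal T$ with conditional probability at least $c$. Since $\mathcal S\subseteq\mathcal T\subseteq\mathcal S^*$, we get $L\ge c\min\{1,Kd_K/m\}$.

If $K\le(e+M)^2$, then $d_K\ge d/2$. Otherwise $Kd_K/m\ge K/(M\log K)\ge\sqrt K/M\ge1$. In both cases $L\ge c\min\{1,K/K_\star\}$. ∎

**Proof of Theorem 3.** Let $t=K/K_\star\to\infty$, so that $u\le d/t$. We first show $\rho=o(\tau)$. If $d\le2w$, then $\rho\le u\le2w/t$. Otherwise $d\le2w^2/\log(e+M)$, so $t':=K/(M\log(e+M))\ge t/2$. Since $\log K\le\log t'+2\log(e+M)$,
$$u\log K\le w^2\,\frac{\log t'+2}{t'}=o(w^2).$$
In both cases $\rho=o(w)=o(\tau)$.

As $\tau\to\infty$, we can choose integers $y\ge1$ with $\rho/y\to0$ and $y/\tau\to0$. Every non-null lies at some $z_k$ with $k\in[K]$. By (12), (14) and Lemma 6, it belongs to $\mathcal T$ with probability at most $\rho/y+Cy/\tau+o(1)\to0$. This proves part 2.

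By Chebyshev's inequality and a union bound, $\max_kN_k\le0.6\pi_1m$ except with probability at most $Ku/(0.1\pi_1m)^2\to0$. On this event and $\mathcal E$, we have $m_1-N_k\ge\pi_1m/3$ for all $k$. Each $\mathcal S(k)$ then contains all points with p-value at most $i/(n+1)$, where $i=\lfloor\pi_1m/(3\tau)\rfloor\ge cn$. In particular it contains all non-nulls not at $z_k$, which proves part 1.

All the sets $\mathcal S(k)$ also contain the same $G_i$ nulls, and $G_i\ge cm$ with probability tending to one. By Lemma 1 these nulls belong to $\mathcal T$. Since $\mathcal T$ contains only $o_P(m)$ non-nulls, part 3 follows. ∎

### A.5 Proof of Theorem 4

Part 1 follows from Corollary 1, since $K_\star\to\infty$ exactly when $m=o(n^2)$.

For heterogeneous pruning, write $\#\{j\in\mathcal T:\xi_j\le t\}=|\mathcal T|t+\sqrt{|\mathcal T|}\,\mathbb B(t)$. By Lemma 1, $|\mathcal S|$ is the largest integer $r\le R^*$ such that
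$$\sqrt{|\mathcal T|}\;\mathbb B(r/R^*)\ge D\,r/R^*.\tag{15}$$
By Donsker's theorem, $\mathbb B$ converges in law to a Brownian bridge as $|\mathcal T|\to\infty$.

**Lower bounds.** Use example (4) with two scores and $u=\min\{\pi_1m/2,w^2\}$. Repeat one score to obtain $K$ of them, which affects neither $R^*$ nor (12).

The event $\{N_{\min}\ge u/2,\ |N_1-N_2|\le\tau/4\}$ has probability bounded away from zero. Along subsequences with $u\to\infty$, this follows from the central limit theorem and $\sqrt u\le2\tau$. Along subsequences on which $u=w^2$ is constant, it follows from the Poisson limit of $\mathbb P(N_1=N_2=u)$. By Lemma 6 and (12), $\mathbb P(\mathcal E,\ D\ge u/2)\ge c$.

On this event, $\mathcal S^*$ contains at least $\pi_1m/3$ non-nulls, while deterministic pruning returns nothing. This proves part 3.

Suppose $m/n^{4/3}$ is bounded below along a subsequence. Then $u/2\ge c_2\sqrt m$ along it, for some $c_2>0$. On the same event, either $|\mathcal T|\le\pi_1m/8$, or $\sup\mathbb B<c_2\pi_1/8$ with conditional probability bounded away from zero. In either case (15) and $\mathcal S\subseteq\mathcal T$ give $|\mathcal S|\le\pi_1m/8$. So $L_{\rm hete}$ does not tend to zero.

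**Upper bound.** Let $m=o(n^{4/3})$, so that $w^2=o(\sqrt m)$ and $M\to\infty$. Take any sequence of distributions and scores, and fix $\eta\in(0,1)$. We show that $D\,\mathbf 1\{R^*\ge\eta m\}=O_P(w^2)$. By Appendix A.2, it suffices to bound $R(U)$.

By Lemma 3 and (7), except with probability $o(1)$, the event $R^*\ge\eta m$ implies $P(A^*\setminus B\mid A^*)\le1/2$ for every rival $B$.

Fix chains $k,l$ and a number $t\ge1$. Condition on $A_k=A$ as in Step 4 of Appendix A.3, with $r\ge\eta m$ and floors (10). Consider the sets $E=A\setminus B$, with $B$ in chain $l$, that satisfy $tw^2\le\mu(E)\le r/2$. If there are any, let $E_-$ and $E_+$ be the smallest and largest, and let $Z$ be the minimum of $R(E)-\phi(E)$ over them. If $A_k$ wins and one of these sets comes from a rival, then $0\le Z<w$.

Condition further on the points in $E_+\setminus E_-$. Then $Z$ equals $R(E_-)$ plus a constant, and $R(E_-)\sim\mathrm{Bin}(r',\theta)$. Here $tw^2/r\le\theta\le1/2$, and $r'\ge r/4$ with probability $1-o(1)$. Each value of this binomial has probability at most $C/\sqrt{r'\theta}\le C/(w\sqrt t)$. So $\mathbb P(0\le Z<w)\le C/\sqrt t+o(1)$.

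The sets from chain $l$ with $\mu(E)<tw^2$ lie inside the largest of them, whose count exceeds $t^2w^2$ with probability at most $1/t$. A union bound over $k$ and $l$ yields
$$\mathbb P\big(R^*\ge\eta m,\ R(U)>Kt^2w^2\big)\le CK^2/\sqrt t+o(1),$$
which proves the claim.

Thus $D=o_P(\sqrt m)$ on $\{R^*\ge\eta m\}$. A Brownian bridge almost surely has a positive maximum on $[1-\eta,1]$. By (15), the probability that $R^*\ge\eta m$ and $|\mathcal S|<(1-\eta)R^*$ tends to zero. Hence $\limsup L_{\rm hete}\le\eta$. Letting $\eta\downarrow0$ completes the proof of part 2. ∎
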